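# The square-root bound on quantum memory for random hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process whose smallest linear model has $n$ states needs a quantum memory of dimension at least $\sqrt n$. We ask how accurate this bound is for random $n$-state hidden Markov models with Dirichlet($\alpha$) rows, over alphabets of at most polynomial size. All results concern exact generation and hold with probability tending to one. For fixed $\alpha>4$, the minimal quantum dimension is exactly $\lceil\sqrt n\,\rceil$, although every classical model needs $n$ states. For fixed $\alpha<4$ and alphabets growing faster than $\log n$, it exceeds $\sqrt n$ by a constant factor. On such alphabets, $\alpha=4$ is therefore a sharp threshold. Uniformly random models ($\alpha=1$) need at most $(2+o(1))\sqrt n$ dimensions. For $\alpha=n^{-s}$ with $0<s<1$, the minimal dimension has order $\sqrt n$ over a fixed alphabet, but order $n^{(1+s)/2}$ over alphabets much larger than $n^{2s}\log n$.

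## I. Introduction

A simulator of a correlated sequence must carry information from one step to the next, and a quantum simulator can often carry less than a classical one [1, 2]. Riechers and Elliott [3] limit the possible saving. If the smallest generalized hidden Markov model of a process has dimension $\ell_{\min}$, then its smallest quantum hidden Markov model (QHMM) has dimension

$$d_{\min}\ge\sqrt{\ell_{\min}}. \tag{1}$$

They give one four-state process that attains this bound and another with no quantum advantage, and suggest that some advantage may survive generically. Which example does a typical large model resemble?

The available evidence comes from special or small processes. Certain positive semidefinite factorizations [4, 5] yield Markov chains with a quadratic advantage. Slim [6] constructs renewal processes with quantum dimension at most $K$ and classical dimension $K(K+1)/2$. At the other extreme, some processes with finite $\ell_{\min}$ have no finite QHMM [7]. Liu *et al.* [8] found numerically that at least 17% of three-state Markov chains save a dimension, and asked how prevalent such savings are in larger models. Sundar and Elliott [9] compress general hidden Markov models (HMMs), but approximately.

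Here we study exact generation for random $n$-state HMMs on $k$ symbols, with $2\le k\le n^{O(1)}$. The transition probabilities out of each state are Dirichlet($\alpha$). Thus $\alpha=1$ is the uniform distribution on HMMs, and small $\alpha$ gives nearly sparse models. Almost surely $\ell_{\min}=n$. With probability tending to one, we find:

| Parameter | Alphabet | $d_{\min}$ |
|---|---|---|
| fixed $\alpha>4$ | any | exactly $\lceil\sqrt n\,\rceil$ |
| fixed $\alpha<4$ | $k\gg\log n$ | at least $\sqrt{(1+\delta_\alpha)n}$, with $\delta_\alpha>0$ |
| fixed $\alpha\ge1$ | any | at most $(2+o(1))\sqrt n$ |
| $\alpha=n^{-s}$, $0<s<1$ | fixed $k$ | $\Theta(\sqrt n)$ |
| $\alpha=n^{-s}$, $0<s<1$ | $k\gg n^{2s}\log n$ | $\Theta(n^{(1+s)/2})$ |

In the first regime, Eq. (1) cannot be improved by even one dimension for most models. In the last it is polynomially loose, as are the spectral [10] and entropic [1] lower bounds.

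Sec. II introduces the models and the ensemble. Sec. III constructs small quantum generators. Sec. IV proves the lower bounds, using witnesses that complete positivity fails in every choice of coordinates. Two random-matrix arguments are given in the appendices.

## II. Framework

### A. HMMs and QHMMs

An HMM on an alphabet $\mathcal X$ of size $k$ consists of nonnegative $n\times n$ matrices $(T_x)_{x\in\mathcal X}$ with row-stochastic sum. Started in a stationary distribution $\pi$, it gives the word $w=x_1\cdots x_t$ the probability

$$P(w)=\pi T_w\mathbf 1,\qquad T_w=T_{x_1}\cdots T_{x_t}.$$

The number $\ell_{\min}$ is the rank of the matrix $[P(ww')]_{w,w'}$. No HMM for $P$ has fewer states.

A QHMM of dimension $d$ consists of a density matrix $\sigma_0$ on $\mathbb C^d$ and completely positive (CP) maps $\Phi_x$ with trace-preserving sum. It gives $w$ the probability $\operatorname{tr}\Phi_w(\sigma_0)$, where $\Phi_w=\Phi_{x_t}\circ\cdots\circ\Phi_{x_1}$. As in Ref. [3], mixed states and arbitrarily many Kraus operators are allowed. The least dimension that reproduces every $P(w)$ is $d_{\min}$.

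We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\|\cdot\|_1$ for the trace norm. The Hermitian matrices form a real Hilbert space $\mathrm{Herm}_d$ with $\langle A,B\rangle=\operatorname{tr}AB$. Maps on this space are extended complex-linearly. A map is CP exactly when its Choi matrix $J(\Phi)=\sum_{ij}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$ is positive semidefinite, and

$$\operatorname{tr}[J(\Phi)(A^{\top}\otimes B)]=\langle B,\Phi(A)\rangle. \tag{2}$$

Call a family $A_1,\dots,A_m\in\mathrm{Herm}_d$ *contractive* if $\|\sum_a y_aA_a\|_2\le\|y\|$ for all $y\in\mathbb R^m$. The squares of any orthonormal basis of $\mathrm{Herm}_d$ sum to $dI$. A singular value decomposition therefore shows that a contractive family satisfies

$$\Gamma_A:=\sum_aA_a^2\preceq dI,\qquad \operatorname{tr}\Gamma_A\le m. \tag{3}$$

### B. Random HMMs

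Let $W_x(a,b)$ be independent Gamma variables of shape $\alpha$ and mean one, and set

$$T_x(a,b)=\frac{W_x(a,b)}{\sum_{x',b'}W_{x'}(a,b')}.$$

The $kn$ probabilities out of each state are then Dirichlet($\alpha$). Put

$$\gamma=\alpha^{-1/2},\qquad\gamma_+=\max(1,\gamma).$$

Both $k$ and $\alpha$ may depend on $n$. **Throughout, we assume that for some fixed $c\in(0,1/2)$,**

$$2\le k\le n^{1/c},\qquad \gamma\le n^{1/2-c}. \tag{4}$$

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Lemma 1.** *Almost surely $\ell_{\min}=n$.*

**Proof.** Consider the determinants of $(\pi T_1^j)_{0\le j<n}$ and $(T_1^j\mathbf 1)_{0\le j<n}$, which are rational functions of the parameters. Take $T_1$ diagonal with distinct entries in $(0,1)$, take $T_2=(I-T_1)\mathbf 1\mathbf 1^\top/n$, and set the other matrices to zero. At this point both are nonzero multiples of a Vandermonde determinant. Hence both are nonzero almost everywhere. ∎

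Write $u=\mathbf 1^\top/n$ and $\Pi=\mathbf 1u$, and define $E_x$ and $\xi_x$ by

$$kT_x=\Pi+E_x,\qquad W_x=\mathbf 1\mathbf 1^\top+\gamma\xi_x .$$

The entries of $\xi_x$ are independent standardized Gamma variables. A Dirichlet vector is independent of its normalizing sum, so

$$E_x=\mathbb E\big[\gamma\xi_x/n\ \big|\ (T_{x'})_{x'}\big]. \tag{5}$$

App. A derives the next estimate from an inequality of Brailovskaya and van Handel [11].

**Lemma 2.** *Let $H_e$ be deterministic matrices whose number and size are polynomial in $n$. Let $v^2$ be the norm of their Hilbert–Schmidt Gram matrix. Suppose that*

$$\sigma\ge\Big\|\sum_e H_eH_e^\dagger\Big\|^{1/2}+\Big\|\sum_e H_e^\dagger H_e\Big\|^{1/2},\qquad \gamma_+v\le\sigma n^{-\Omega(1)}.$$

*Fix $\varepsilon>0$.*

*(a) For independent standardized Gamma($\alpha$) or Gaussian variables $\xi_e$,*

$$\mathbb E\Big(\sigma^{-1}\Big\|\sum_e\xi_eH_e\Big\|-1-\varepsilon\Big)_+=n^{-\omega(1)}.$$

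*(b) If $e$ runs over pairs of states, then w.h.p. $\|\sum_{ab}E_x(a,b)H_{ab}\|\le(1+\varepsilon)\gamma\sigma/n$ for all $x$.*

Taking the $H_{ab}$ to be matrix units gives, w.h.p.,

$$\max_x\|E_x\|\le\lambda:=3\gamma_+/\sqrt n\le3n^{-c}. \tag{6}$$

## III. When is the square root enough?

Let $d=\lceil\sqrt n\,\rceil$. Choose a linear isometry $C:\mathbb R^n\to\mathrm{Herm}_d$ with $C(\mathbf 1/\sqrt n)=I/\sqrt d$, and let $C_a$ be the image of the $a$th coordinate vector. Reversing the Bloch vectorization used in Ref. [3], associate with each real $n\times n$ matrix $T$ the map

$$\Phi[T](X)=\sum_{ab}T(a,b)\operatorname{tr}(C_aX)\,C_b .$$

Its Choi matrix is $\sum_{ab}T(a,b)\,C_a^\top\otimes C_b$. In particular, $J(\Phi[\Pi])=I/d$.

Since $\operatorname{tr}C_a=\sqrt{d/n}$, the sum $\sum_x\Phi[T_x]$ preserves trace. The encoding $\iota(\eta)=\sqrt{n/d}\,C(\eta)$ of row vectors satisfies

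$$\operatorname{tr}\iota(\eta)=\eta\mathbf 1,\qquad\Phi[T_x](\iota(\eta))=\iota(\eta T_x),\qquad\iota(u)=I/d.$$

Suppose every $\Phi[T_x]$ is CP. Then $\iota(\pi)$ is a density matrix, since it is the limit of the iterates of $I/d$, and we have a QHMM for $P$.

**Theorem 1.** *For fixed $\alpha>4$, w.h.p. $d_{\min}=\lceil\sqrt n\,\rceil$.*

**Proof.** We have

$$kd\,J(\Phi[T_x])=I+d\sum_{ab}E_x(a,b)\,C_a^\top\otimes C_b .$$

By Eq. (3), Lemma 2 applies with $\sigma=2d$ and $v=1$. The second term thus has norm at most $2\gamma(1+\varepsilon)d^2/n$ for every $x$. As $\gamma<1/2$, this is below one for small $\varepsilon$ and large $n$. The matching lower bound follows from Eq. (1) and Lemma 1. ∎

The number 4 comes from the edge of a shifted semicircle, as in Aubrun's threshold for positive partial transposition [12]. For smaller $\alpha$ we give two other constructions. The first generates several symbols at a time.

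**Theorem 2.** *For fixed $k$ and any $\alpha$ allowed by Eq. (4), w.h.p. $d_{\min}\le k^r\lceil\sqrt n\,\rceil$, where $r=\lfloor1/c\rfloor+1$.*

**Proof.** For $|w|=r$, expand $k^rT_w=\prod_i(\Pi+E_{x_i})$ and apply $J(\Phi[\cdot])$ to each term. The term $\Pi^r$ gives $I/d$. The term containing no $\Pi$ has Hilbert–Schmidt norm at most $\lambda^r\sqrt n=o(1/d)$, and so does its Choi matrix.

Every other term has the form $yz^\top$ with $\|y\|\|z\|\le\lambda$. Its Choi matrix is $C(y)^\top\otimes C(z)$. Choose $C$ uniformly at random subject to $C(\mathbf 1/\sqrt n)=I/\sqrt d$. A uniformly random traceless unit vector of $\mathrm{Herm}_d$ has operator norm $(2+o(1))/\sqrt d$ w.h.p. Only boundedly many vectors $y,z$ occur, so some choice of $C$ bounds all these Choi matrices by $16\lambda/d=o(1/d)$. Every $\Phi[T_w]$ is then CP.

Attach a classical buffer holding a word of length less than $r$. When it is empty, apply the instrument $(\Phi[T_w])_{|w|=r}$, emit the first symbol of the outcome, and store the rest. Otherwise, emit and delete the first stored symbol. Started from $\iota(\pi)$ and an empty buffer, this generates $P$. The buffer has fewer than $k^r$ states. ∎

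The second construction has no overhead in $k$. It stores the hidden distribution in a rectangular block of coherences, in the spirit of Paulsen's off-diagonal technique [13].

**Theorem 3.** *For all $k$ and $\alpha$ allowed by Eq. (4), w.h.p.*

$$d_{\min}\le(1+o(1))\,(\gamma_++\gamma_+^{-1})\sqrt n .$$

**Proof.** Fix a small $\varepsilon>0$, and put

$$p=\lfloor(1-3\varepsilon)\sqrt n/\gamma_+\rfloor,\qquad q=\lceil n/p\rceil,\qquad d=p+q .$$

Note that $p\to\infty$ and $p\le3/\lambda$. Split $\mathbb C^d=\mathbb C^p\oplus\mathbb C^q$, and label $n$ entries of the upper right $p\times q$ block by the hidden states. For Hermitian $X$, let $y(X)$ be the row vector of the real parts of these entries, divided by $\sqrt n$. With $Q=I-\Pi$, define

$$\eta(X)=(\operatorname{tr}X)\,u+y(X)Q .$$

Then $\eta(X)\mathbf 1=\operatorname{tr}X$. We will construct CP maps satisfying $\eta(\Phi_x(X))=\eta(X)T_x$.

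Let $S_x$ be the real symmetric matrix supported on the labelled entries and their transposes, with $y(S_x)=uE_x$. Its upper right block has Hilbert–Schmidt norm at most $\lambda$. The matrix $|S_x|$ is block diagonal, and $\operatorname{tr}|S_x|\le2\sqrt p\,\lambda=o(1)$. Set

$$\omega_x=1-\varepsilon-\operatorname{tr}|S_x|\ge1-2\varepsilon.$$

Pad $QE_x$ with zeros to an array $N_{(i,m),(j,l)}$, where $i,j\le p$ and $m,l\le q$. Let $N^\flat$ be its rearrangement into a matrix with row index $m$. Lemma 2 applies to the same rearrangement of $E_x$, with $\sigma=\sqrt{pn}+\sqrt q$ and $v=1$. Since also $\|\Pi E_x\|_2\le\lambda$, w.h.p.

$$\|N^\flat\|\le(1+\varepsilon)\gamma_+\sqrt{p/n}\le\omega_x/\sqrt p$$

for every $x$. Define $q\times q$ matrices by $\langle l|N^{ij}|m\rangle=N_{(i,m),(j,l)}$, and Kraus operators

$$K_{ij}=\frac{|j\rangle\langle i|}{\sqrt p}\oplus\frac{\sqrt p}{\omega_x}N^{ij}.$$

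They satisfy

$$\sum_{ij}K_{ij}^\dagger K_{ij}=I_p\oplus\frac p{\omega_x^2}N^\flat(N^\flat)^\top\preceq I.$$

One further Kraus operator, supported on $\mathbb C^q$, completes them to a channel $\Xi_x$. Reading off the upper right block gives $\omega_x\,y(\Xi_x(X))=y(X)QE_x$.

Now set

$$k\Phi_x(X)=\omega_x\Xi_x(X)+(\operatorname{tr}X)(S_x+|S_x|)+\big[\varepsilon\operatorname{tr}X+\eta(X)E_x\mathbf 1\big]\frac Id .$$

For $X\succeq0$ we have $\|\eta(X)\|\le2\operatorname{tr}X/\sqrt n$, so the bracket is at least $(\varepsilon-2\lambda)\operatorname{tr}X\ge0$. All three terms are therefore CP. Moreover,

$$\operatorname{tr}\Phi_x(X)=\eta(X)T_x\mathbf 1,\qquad k\,y(\Phi_x(X))=\eta(X)E_x .$$

As $E_xQ=kT_xQ$, these identities give $\eta(\Phi_x(X))=\eta(X)T_x$. They also show that $\sum_x\Phi_x$ preserves trace. Any stationary state $\sigma_0$ of this channel has $\eta(\sigma_0)=\pi$ and so generates $P$. Finally, let $\varepsilon\to0$ slowly. ∎

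## IV. Bounding minimal quantum models from below

To exclude a dimension we must rule out every encoding. This includes encodings adapted to the sampled HMM, badly conditioned ones, and ones with memory that never affects the output. In this section we assume

$$\gamma\ge\tfrac12,\qquad \frac{k}{\gamma^4\log n}\to\infty, \tag{7}$$

and $d$ denotes a deterministic sequence with $d\le4\gamma\sqrt n$.

### A. A normal form

We combine the quotient by the inert history [2, 3] with the usual symmetrization of a channel about its stationary state [14].

**Lemma 3.** *Suppose $\ell_{\min}=n$ and $d_{\min}\le d$. Then there are CP maps $\Psi_x$ whose sum is a contraction of $\mathrm{Herm}_d$, orthonormal $C_1,\dots,C_n\in\mathrm{Herm}_d$, an orthogonal matrix $O$, and numbers $s_1\ge\dots\ge s_n>0$, such that*

$$\langle C_b,\Psi_x(C_a)\rangle=\frac{s_a}{s_b}\,(OT_xO^\top)_{ab}. \tag{8}$$

**Proof.** Take a minimal QHMM and let $\Phi=\sum_x\Phi_x$. Since $P$ is stationary, each $\Phi^t(\sigma_0)$ generates $P$. So does their Cesàro limit $\rho=\Phi(\rho)$. Every Kraus operator preserves the support of $\rho$. Restrict to this support and define

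$$\Psi_x(X)=\rho^{-1/4}\Phi_x(\rho^{1/4}X\rho^{1/4})\rho^{-1/4}.$$

Both $\Psi=\sum_x\Psi_x$ and its adjoint fix $\rho^{1/2}$. The positive map $\Psi^*\Psi$ thus has a positive definite fixed point, so its powers are bounded. Being self-adjoint, it has norm at most one. Extend the maps by zero to dimension $d$.

We have $P(w)=\langle\rho^{1/2},\Psi_w(\rho^{1/2})\rangle$. Because $\ell_{\min}=n$, the vectors $\pi T_w$ span $\mathbb R^n$, and so do the vectors $T_w\mathbf 1$. Hence $\Psi_w(\rho^{1/2})\mapsto\pi T_w$ defines a linear surjection from $\operatorname{span}_w\Psi_w(\rho^{1/2})$ onto $\mathbb R^n$. It intertwines $\Psi_x$ with $T_x$. Its singular value decomposition gives orthonormal $C_a$, orthogonal to its kernel, that map to $s_a$ times the $a$th row of an orthogonal matrix $O$. Comparing coefficients in the image of $\Psi_x(C_a)$ gives Eq. (8). ∎

### B. Witnesses

Fix constants $L,R\ge1$.

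**Definition 1.** A *frame* $\theta=(A,B,U,V)$ consists of two contractive families of length $m\le n$ and two real $m\times n$ matrices of norm at most $L$. It is *realized with gain* $\kappa>0$ if there are CP maps $\Psi_x$, with contractive sum, such that

$$\langle B_b,\Psi_x(A_a)\rangle=\kappa\,(UT_xV^\top)_{ab}\quad\text{for all }x,a,b.$$

For a real $m\times m$ matrix $z$, put $Y_\theta(z)=\sum_{ab}z_{ab}A_a^\top\otimes B_b$. By Eq. (2), a realization prescribes the pairing of $Y_\theta(z)$ with each Choi matrix. To exploit positivity, we add a matrix $M$ that does not depend on $x$. Its *cost* is

$$\|M\|_\otimes=\inf\Big\{\sum_i\|F_i\|_2\|G_i\|_2:\ M=\sum_iF_i\otimes G_i,\ \ F_i,G_i\in\mathrm{Herm}_d\Big\},$$

the cross norm familiar from entanglement detection [15]. Contractivity gives

$$\sum_x\operatorname{tr}[J(\Psi_x)M]\le\|M\|_\otimes . \tag{9}$$

**Definition 2.** A *witness of strength* $\beta$ for $\theta$ is a deterministic $M\succeq0$ together with a random matrix $z$, coupled to one copy $W$ of the matrices $W_x$, such that

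$$\|z\|_2\le Rn,\qquad M+Y_\theta(z)\succeq0,\qquad\mathbb E\langle z,UWV^\top\rangle\le-\beta\gamma n^2 .$$

A witness concerns one fixed frame and one random symbol. Under Eq. (7) there are too many symbols for the choice of frame to adapt to them all.

**Lemma 4.** *Let $\Theta$ be a deterministic class of frames of a common length, each having a witness of strength $\beta$ and cost at most $\mu$. Fix $\varepsilon>0$. W.h.p., every frame in $\Theta$ that is realized with gain $\kappa$ satisfies*

$$\kappa(\beta-\varepsilon)\gamma n\le\mu+1 .$$

**Proof.** Write $\operatorname{av}$ for the average over $x$. Let $t_x=knT_x$, and let $W'_x=\min(W_x,K\gamma^2)$ entrywise, for a large constant $K$. A single entry $W$ has

$$\mathbb EW^3=(1+\gamma^2)(1+2\gamma^2)\le30\gamma^4,\qquad\mathbb EW^4=O(\gamma^6).$$

Hence $\mathbb E(W-W')^2\le\varepsilon'^2\gamma^2$, where $\varepsilon'^2=30/K$. Since $\gamma^2/k\to0$, Chebyshev's inequality shows that w.h.p. all $n$ normalizing sums are $(1+o(1))kn$. Applying it also to the squared entries gives, w.h.p.,

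$$\operatorname{av}\|t_x-W'_x\|_2\le2\varepsilon'\gamma n,\qquad\operatorname{av}\|t_x\|_2=O(\gamma n). \tag{10}$$

For $\theta\in\Theta$ with witness matrix $M_\theta$, define

$$h_\theta(t)=\max\big\{-\langle z,UtV^\top\rangle:\ \|z\|_2\le Rn,\ M_\theta+Y_\theta(z)\succeq0\big\}.$$

This function is convex and $L^2Rn$-Lipschitz, and $\mathbb Eh_\theta(W_x)\ge\beta\gamma n^2$.

By Talagrand's inequality [16], a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by $s$ with probability $O(e^{-\Omega(s^2)})$. So $\operatorname{av}h_\theta(W'_x)$ falls more than $\varepsilon'\gamma n^2$ below its mean with probability $\exp(-\Omega(kn^2/\gamma^2))$.

Choose an $n^{-3}$-net inside $\Theta$, using the operator norm of each of the four components as a linear map. It can be taken to have size

$$\exp O\big(n(d^2+n)\log n\big)=\exp O(\gamma^2n^2\log n).$$

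Eq. (7) permits a union bound over the net. Take $K$ so large that $\varepsilon'(1+3L^2R)\le\varepsilon/2$. With Eq. (10), we find that w.h.p. every net point $\theta_0$ has

$$\operatorname{av}h_{\theta_0}(t_x)\ge(\beta-\varepsilon/2)\gamma n^2 .$$

Now let $\theta\in\Theta$ be realized with gain $\kappa$. Take a nearby net point $\theta_0$ and maximizers $z_x$ for $h_{\theta_0}(t_x)$. Then $\|Y_\theta(z_x)-Y_{\theta_0}(z_x)\|\le2Rn^{-2}$. By Eq. (10), for large $n$,

$$\sum_x\langle z_x,UT_xV^\top\rangle\le-(\beta-\varepsilon)\gamma n .$$

Complete positivity, Eqs. (2) and (9), and $\|I\|_\otimes\le d$ now give

$$0\le\sum_x\operatorname{tr}\Big[J(\Psi_x)\big(M_{\theta_0}+2Rn^{-2}I+Y_\theta(z_x)\big)\Big]\le\mu+1-\kappa(\beta-\varepsilon)\gamma n .\qquad∎$$

Both of our witnesses use the following rescaling. Suppose Hermitian matrices $H_e$ satisfy $\sum_eH_e^2\preceq\Delta$, and let $M_0=\tau I+\Delta/\tau$ with $\tau>0$. Since $M_0^{-1}\preceq I/\tau$,

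$$\sum_e\big(M_0^{-1/2}H_eM_0^{-1/2}\big)^2\preceq I . \tag{11}$$

In Lemma 2 the rescaled matrices thus admit $\sigma=2$, and their Gram parameter is at most $v/\tau$.

### C. The dimension bounds

The first witness limits both the dimension and the conditioning of the normal form.

**Proposition 1.** *Fix $\delta>0$, and let $m$ be a deterministic sequence with $\delta n\le m\le n/2$. W.h.p., every normal form (8) in dimension $d$ satisfies*

$$\frac{s_m}{s_{n-m+1}}\le\frac{7nd}{\gamma m^{3/2}} .$$

**Proof.** Let $\Theta$ consist of all frames of length $m$ in which $U$ and $V$ have orthonormal rows. Write $W=\mathbf 1\mathbf 1^\top+\gamma\xi$ and take $z=-U\xi V^\top$. Then $\mathbb E\langle z,UWV^\top\rangle=-\gamma m^2$.

The matrix $Y_\theta(z)$ has the form $\sum_{ij}\xi_{ij}H_{ij}$, with $\sum_{ij}H_{ij}^2=\Gamma_A^\top\otimes\Gamma_B$ and $v\le1$. Put

$$M=3\big(\sqrt m\,I+\Gamma_A^\top\otimes\Gamma_B/\sqrt m\big).$$

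By Eq. (3), $\|\Gamma_A\|_2^2$ and $\|\Gamma_B\|_2^2$ are at most $md$. So $M$ costs at most $6d\sqrt m$.

By Lemma 2 and Eq. (11), $M+Y_\theta(z)\succeq0$ with probability $1-o(1)$, uniformly in $\theta$. Also $\|z\|_2\le\|\xi\|_2\le2n$ w.h.p. Replace $z$ by zero when either condition fails. Since $\mathbb E\|\xi\|_2^4=O(n^4)$, Cauchy–Schwarz shows that the expectation changes by $o(\gamma n^2)$. We have a witness of strength $m^2/n^2-o(1)$. Lemma 4, with $\varepsilon$ small compared with $\delta^2$, bounds every gain in $\Theta$ by $7nd/(\gamma m^{3/2})$.

Given a normal form, take $A_a=(s_m/s_a)C_a$ for the first $m$ indices and $B_b=(s_b/s_{n-m+1})C_b$ for the last $m$. Let $U$ and $V$ consist of the corresponding rows of $O$. This frame lies in $\Theta$, and by Eq. (8) it is realized with gain $s_m/s_{n-m+1}$. ∎

**Theorem 4.** *Assume Eq. (4), $\alpha\le4$, and $k\alpha^2/\log n\to\infty$. Then w.h.p.*

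$$d_{\min}>\frac1{20}\sqrt{n/\alpha}.$$

*Together with Theorem 3, this gives $d_{\min}=\Theta(\sqrt{n/\alpha})$.*

**Proof.** Take $d=\lfloor\gamma\sqrt n/20\rfloor$ and $m=\lfloor n/2\rfloor$. The ratio in Proposition 1 is at least one, while its upper bound tends to $7\cdot2^{3/2}/20<1$. So no normal form exists in dimension $d$, and Lemmas 1 and 3 give the claim. ∎

The earlier bounds do not detect this growth. The spectral bound [10] is the fourth root of an eigenvalue count that is at most $n^2$, so it cannot exceed $\lceil\sqrt n\,\rceil$. The entropic bound is $d_{\min}\ge2^{\mathbf E}$, where $\mathbf E$ is the past–future mutual information. This is at most the information between a hidden state and its outgoing transition. Under Eq. (7), w.h.p.,

$$2^{\mathbf E}\le\max_a\,kn\sum_{x,b}T_x(a,b)^2=(1+o(1))(1+1/\alpha).$$

For $\alpha=n^{-s}$, these bounds have order at most $n^{\max(1/2,\,s)}$. The true order is $n^{(1+s)/2}$.

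Locating the threshold requires a witness concentrated at the bottom of the spectrum. It is constructed in App. B.

**Lemma 5.** *Fix $\alpha$ and $\varepsilon\in(0,1/13)$. There are $\delta\in(0,\varepsilon)$ and $R$ such that the following holds for every fixed $L$ and all large $n$. Suppose that*

$$n\le d^2\le(1+\delta)n,\qquad(1-2\delta)n\le m\le n.$$

*Let $C$ be an orthonormal family of length $m$, let $O$ be an $m\times n$ matrix with orthonormal rows, and let $G$ be diagonal with entries in $[1/L,L]$. Then the frame $(C,C,GO,G^{-1}O)$ has a witness of strength $2-12\varepsilon$ and cost at most $(1+2\varepsilon)d^2$.*

**Theorem 5.** *For each fixed $\alpha<4$ there is $\delta>0$ such that, if $k/\log n\to\infty$ and Eq. (4) holds, then w.h.p. $d_{\min}>\sqrt{(1+\delta)n}$.*

**Proof.** Since $\gamma>1/2$, we can choose $\varepsilon\in(0,1/13)$ with

$$(2-13\varepsilon)\gamma>(1+2\varepsilon)(1+\varepsilon).$$

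Take $\delta$ from Lemma 5. Set $d=\lfloor\sqrt{(1+\delta)n}\rfloor$ and $m_0=\lceil\delta n\rceil$. By Proposition 1, w.h.p. every normal form in dimension $d$ has

$$s_{m_0}/s_{n-m_0+1}\le L:=28\,\delta^{-3/2}.$$

Keep only the indices $m_0\le a\le n-m_0+1$, and put $G=\operatorname{diag}(s_a/s_{m_0})$. This gives a frame of the kind in Lemma 5, realized with gain one. Lemma 4, applied to the class of all such frames, yields

$$(2-13\varepsilon)\gamma n\le(1+2\varepsilon)(1+\varepsilon)n+1 .$$

This is false for large $n$. Hence no normal form exists, and $d_{\min}>d$. ∎

## V. Conclusion

Exact quadratic compression does not require a specially designed process. A uniformly random $n$-state HMM, over an alphabet of at most polynomial size, has w.h.p. a quantum generator within a factor $2+o(1)$ of the bound of Riechers and Elliott. For fixed $\alpha>4$ the bound is attained exactly. Over sufficiently large alphabets, complete positivity rules out attainment for $\alpha<4$, and the correct order becomes $\sqrt{n/\alpha}$. Theorem 2 shows that this growth with $1/\alpha$ does need a growing alphabet.

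We have not determined the limiting value of $d_{\min}/\sqrt n$ for $\alpha\le4$, or whether the threshold remains at 4 for a fixed alphabet. In particular, for uniformly random binary HMMs we only place the ratio between 1 and $2+o(1)$. Our generators also use mixed states and discard an ancilla at each step. The corresponding questions for unifilar quantum generators, and for random $\varepsilon$-machines, are not addressed here.

## Appendix A: Norm estimates

We use the following inequality [11, Sec. 2.3], which builds on Ref. [17]. Let $Z$ be a sum of independent centered $N\times N$ random matrices, each of norm at most $R_0$. Suppose that

$$\sigma\ge\|\mathbb EZZ^\dagger\|^{1/2}+\|\mathbb EZ^\dagger Z\|^{1/2},$$

and that the covariance matrix of the entries of $Z$ has norm at most $v^2$. Then, except with probability $4Ne^{-t}$,

$$\|Z\|\le\sigma+O\big(\sqrt{v\sigma}\,(\log N)^{3/4}+v\sqrt t+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t\big),$$

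with a universal implied constant. Rectangular matrices may be padded with zeros.

**Proof of Lemma 2.** By the Gamma and Gaussian tail bounds, $|\xi_e|\le\gamma_+\log^2n$ except with probability $n^{-\omega(1)}$. Truncate at this level and recenter. This does not increase the variances, and it changes the sum by $\sigma n^{-\omega(1)}$ in expected norm.

Since $\|H_e\|\le v$, we may take $R_0=2\gamma_+v\log^2n$. With $t=\log^2n$, all the error terms above are $o(\sigma)$. The truncated sum is always at most $\sigma n^{O(1)}$ in norm, so (a) follows. The estimate depends on the $H_e$ only through the constants in the hypotheses.

For (b), apply (a) with $\varepsilon/2$ and transfer it to $nE_x/\gamma$ using Eq. (5) and Jensen's inequality. Markov's inequality and a union bound over $x$ finish the proof. ∎

## Appendix B: The witness at the spectral edge

Here we prove Lemma 5. Implied constants may depend on $\alpha,\varepsilon,L$, and all estimates are uniform over the frames in question. Write $U=GO$, $V=G^{-1}O$, $Y=Y_\theta$ and $N=d^2$.

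### 1. Construction

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. Choose a smooth $f\ge0$ supported in $[-2,-2+\varepsilon]$ with $\int f\,d\mu_{\rm sc}=1$. Then

$$m_f:=\int sf(s)\,d\mu_{\rm sc}(s)\le-(2-\varepsilon).$$

Represent a standardized Gamma variable $\xi$ as a function of a standard Gaussian $g$. Lipschitz functions are dense in Gaussian $L^2$. So there is a Lipschitz $\varphi$ for which $\zeta=\varphi(g)$ is centered, has unit variance, and has $\varrho:=\mathbb E\zeta\xi\ge1-\varepsilon$. The constants

$$\Lambda=\operatorname{Lip}(f)\operatorname{Lip}(\varphi),\qquad R=2\|f\|_\infty$$

depend only on $\alpha$ and $\varepsilon$.

Choose an orthonormal basis $D_1,\dots,D_N$ of $\mathrm{Herm}_d$ such that $C_a=\sum_{i\le n}O_{ai}D_i$. Take independent copies $(g_{ij},\xi_{ij},\zeta_{ij})$ for $i,j\le N$. From now on $\xi$ denotes the $n\times n$ corner of $(\xi_{ij})$, and $W=\mathbf 1\mathbf 1^\top+\gamma\xi$. Define

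$$H=\frac1d\sum_{i,j\le N}\zeta_{ij}D_i^\top\otimes D_j,\qquad X=\frac1dY(U\xi V^\top).$$

Direct calculation gives $\mathbb E\|X\|_2^2=O(N)$ and

$$\mathbb E\operatorname{tr}HX=\frac{\varrho\,\operatorname{tr}G\,\operatorname{tr}G^{-1}}N\ge\frac{\varrho m^2}N. \tag{12}$$

Let $(\tilde H,\tilde X)$ be the centered Gaussian pair with the same covariance as $(H,X)$. Then $\tilde H$ is a matrix from the Gaussian unitary ensemble, with $\mathbb E\langle\tilde H,K\rangle^2=\|K\|_2^2/N$ and limiting spectral law $\mu_{\rm sc}$.

We compare the two pairs by Lindeberg's replacement method [18]. Let $F$ be a function whose derivative is smooth and compactly supported. Fourier inversion for $F'$ and Duhamel's formula give

$$\|\partial_t^rF(K+tK')\|_1=O(\|K'\|_2^r),\qquad r=2,3, \tag{13}$$

for Hermitian $K,K'$. For $|t|\le1$, the matrix $H+tX$ is a sum of $d^4$ independent centered terms. The Hilbert–Schmidt norm of each has third moment $O(d^{-3})$. Replace them one at a time by Gaussians of equal covariance. The Taylor terms through second order agree in expectation, so

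$$\|\mathbb EF(H+tX)-\mathbb EF(\tilde H+t\tilde X)\|_1=O(d). \tag{14}$$

By unitary invariance, $\mathbb Ef(\tilde H)=(1+o(1))I$. Let $P_0$ project onto the eigenspaces of $\mathbb Ef(H)$ with eigenvalue at most $1+\varepsilon$. Eq. (14) with $F=f$ and $t=0$ shows that $I-P_0$ has rank $O(d)$. Put

$$Z=P_0f(H)P_0,\qquad Z_0=Z-\mathbb EZ,\qquad z_{ab}=d\operatorname{tr}[Z_0(C_a^\top\otimes C_b)].$$

Then $Z_0\succeq-(1+\varepsilon)I$, and $\|z\|_2\le d\|Z_0\|_2\le N\|f\|_\infty\le Rn$.

### 2. Strength

Both $z$ and $X$ are centered, so

$$\mathbb E\langle z,UWV^\top\rangle=\gamma N\,\mathbb E\operatorname{tr}ZX .$$

The matrix $Z-f(H)$ has bounded norm and rank $O(d)$. Replacing $Z$ by $f(H)$ therefore changes $\mathbb E\operatorname{tr}ZX$ by $O(d^{3/2})$.

Next take $F'=f$. By Eq. (13),

$$\operatorname{tr}F(H+tX)-\operatorname{tr}F(H)=t\operatorname{tr}[f(H)X]+O(t^2\|X\|_2^2),$$

and likewise for the Gaussian pair. Eq. (14), used at $0$ and at $t=d^{-1/2}$, then gives

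$$\mathbb E\operatorname{tr}[f(H)X]=\mathbb E\operatorname{tr}[f(\tilde H)\tilde X]+O(d^{3/2}).$$

To evaluate the Gaussian term, write $\mathbb E[\tilde X\mid\tilde H]=\mathcal T(\tilde H)$. The linear map $\mathcal T$ on $\mathrm{Herm}_N$ has norm at most $L^2$ and trace $N\,\mathbb E\operatorname{tr}HX$.

The map $K\mapsto\mathbb E[f(\tilde H)\langle\tilde H,K\rangle]$ commutes with unitary conjugation. It is therefore a scalar $c_0$ on traceless matrices and a scalar $c_1$ on the identity. We have

$$|c_1|\le\|f\|_\infty\,\mathbb E|\operatorname{tr}\tilde H|=O(1),$$

$$(N^2-1)c_0+c_1=\mathbb E\operatorname{tr}[f(\tilde H)\tilde H]=(m_f+o(1))N .$$

It follows that

$$\mathbb E\operatorname{tr}[f(\tilde H)\tilde X]=c_0\operatorname{Tr}\mathcal T+O(1)=m_f\,\mathbb E\operatorname{tr}HX+o(N).$$

Combining these estimates with Eq. (12) and $m\ge(1-2\varepsilon)n$,

$$\mathbb E\langle z,UWV^\top\rangle\le-\gamma(2-\varepsilon)(1-\varepsilon)m^2+o(n^2)\le-(2-11\varepsilon-o(1))\gamma n^2 . \tag{15}$$

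### 3. Cost

Let $\mathcal Q$ project onto the orthogonal complement of the range of $Y$ in $\mathrm{Herm}_N$. Then

$$Y(z)=d(Z_0-\mathcal QZ_0)\succeq-d\big[(1+\varepsilon)I+\mathcal QZ_0\big]. \tag{16}$$

It remains to dominate $\mathcal QZ_0$ by a deterministic matrix of small cost.

Complete $C$ to an orthonormal basis, and put $\Gamma=d^{-1}\sum_{a>m}C_a^2$. By Eq. (3), $0\preceq\Gamma\preceq I$ and $\|\Gamma\|_2^2\le\operatorname{tr}\Gamma\le3\delta d$. The matrix $\mathcal Q\tilde H$ is a standard Gaussian combination of the matrices $C_a^\top\otimes C_b/d$ with $\max(a,b)>m$. Their squares sum to at most $\Delta=\Gamma^\top\otimes I+I\otimes\Gamma$. Set

$$M_0=\delta^{1/4}I+\delta^{-1/4}\Delta,\qquad\nu(K)=\|M_0^{-1/2}(\mathcal QK)M_0^{-1/2}\| .$$

Then $\|M_0\|_\otimes\le(1+2\sqrt3)\delta^{1/4}d\le5\delta^{1/4}d$. Lemma 2 and Eq. (11) give $\mathbb E\nu(\tilde H)\le3$ for large $n$.

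For Hermitian matrices, $\|f(K)-f(K')\|_2\le\operatorname{Lip}(f)\|K-K'\|_2$. Hence $Z_0$ is a centered, $(\Lambda/d)$-Lipschitz function of $(g_{ij})$. By Gaussian concentration, every $\langle Z_0,K\rangle$ is subgaussian with variance proxy $\Lambda^2\,\mathbb E\langle\tilde H,K\rangle^2$.

Talagrand's comparison theorem [19, Sec. 8.6] states that such domination of all linear functionals implies $\mathbb E\nu(Z_0)\le C_*\Lambda\,\mathbb E\nu(\tilde H)$ for every seminorm $\nu$, with $C_*$ universal. Our $\nu(Z_0)$ is an $O(1/d)$-Lipschitz function of $(g_{ij})$. Thus $\nu(Z_0)\le4C_*\Lambda$ with probability $1-o(1)$. On this event, Eq. (16) gives $M+Y(z)\succeq0$ for

$$M=d\big[(1+\varepsilon)I+4C_*\Lambda M_0\big].$$

Choose $\delta<\varepsilon$ with $20C_*\Lambda\delta^{1/4}\le\varepsilon$. This choice does not depend on $L$, and it makes $\|M\|_\otimes\le(1+2\varepsilon)d^2$. Finally, replace $z$ by zero off the event above. Since $\|z\|_2\le Rn$, this changes Eq. (15) by $o(n^2)$. For large $n$ we obtain a witness of strength $2-12\varepsilon$. ∎

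## References

1. M. Gu, K. Wiesner, E. Rieper, and V. Vedral, Quantum mechanics can reduce the complexity of classical models, Nat. Commun. **3**, 762 (2012).
2. A. Monràs and A. Winter, Quantum learning of classical stochastic processes: The completely positive realization problem, J. Math. Phys. **57**, 015219 (2016).
3. P. M. Riechers and T. J. Elliott, Identifiability and minimality bounds of quantum and post-quantum models of classical stochastic processes, arXiv:2509.03004.
4. H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, Positive semidefinite rank, arXiv:1407.4095.
5. T. Lee, Z. Wei, and R. de Wolf, Some upper and lower bounds on PSD-rank, arXiv:1407.4308.
6. J. Slim, Memory separations from a collective-spin quantum register, arXiv:2610.08038.
7. M. Fanizza, J. Lumbreras, and A. Winter, Quantum theory in finite dimension cannot explain every general process with finite memory, Commun. Math. Phys. **405**, 50 (2024).
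8. Q. Liu, T. J. Elliott, F. C. Binder, C. Di Franco, and M. Gu, Optimal stochastic modeling with unitary quantum dynamics, Phys. Rev. A **99**, 062110 (2019).
9. R. Sundar and T. J. Elliott, Quantum dimension reduction of hidden Markov models, arXiv:2601.16126.
10. M. Zonnios, A. Boyd, and F. C. Binder, Quantum generation of stochastic processes: spectral invariants and memory bounds, arXiv:2412.12812.
11. T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. **34** (2024), arXiv:2201.05142.
12. G. Aubrun, Partial transposition of random states and non-centered semicircular distributions, Random Matrices Theory Appl. **1**, 1250001 (2012).
13. V. Paulsen, *Completely Bounded Maps and Operator Algebras* (Cambridge University Press, 2002).
14. K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, and F. Verstraete, The $\chi^2$-divergence and mixing times of quantum Markov processes, J. Math. Phys. **51**, 122201 (2010).
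15. O. Rudolph, Further results on the cross norm criterion for separability, Quantum Inf. Process. **4**, 219 (2005).
16. M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IHÉS **81**, 73 (1995).
17. A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. **234**, 419 (2023).
18. S. Chatterjee, A generalization of the Lindeberg principle, Ann. Probab. **34**, 2061 (2006).
19. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
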